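\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib,a4wide}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{hypo}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{Polynomial rates for the estimation of conditional extreme value limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the conditional extreme value model, the law of $Y$ given that $X$ is large converges, after an affine normalization, to a limit $\Psi$. Foug\`eres and Soulier proved a functional central limit theorem, at rate $\sqrt k$, for an estimator of $\Psi$ based on $k$ extreme pairs out of $n$. It requires moment and centering conditions, and for correlated elliptical vectors with a Weibull radius its bias condition forces $k=o(\log n)$. We first remove the moment and centering conditions. We then construct a bias corrected estimator for which the theorem holds with $k$ as large as a power of $n$, in a nonparametric family that contains these elliptical laws. More generally, when the conditional law is a Gevrey function of a vanishing index, we determine the minimax rate and prove the central limit theorem up to that rate, in both cases within logarithmic factors.
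\end{abstract}

\section{Introduction}

Consider a random pair $(X,Y)$, and suppose that we want to describe $Y$ on the rare event that $X$ exceeds a high threshold $t$. In the conditional extreme value model, there are functions $m$ and $a>0$ and a non degenerate distribution function $\Psi$ such that
\begin{equation}\label{eq:cev}
\lim_{t\to\infty}\PP(Y\le m(t)+a(t)y\mid X>t)=\Psi(y).
\end{equation}
The model goes back to \cite{HT} and \cite{HR}. Its structure was studied further by \cite{DR}, \cite{RZ} and \cite{DJ}.

The nonparametric estimation of $\Psi$ from $n$ independent observations was taken up by \cite{FS}, referred to as FS below. They keep the $k$ pairs with largest first component, estimate $m$ and $a$ by empirical moments, and form an empirical distribution function. Their main result (Theorem~10) is a functional central limit theorem at rate $\sqrt k$. It has two kinds of hypotheses. The first kind consists of conditional moments of order two in $X$ and four in $Y$, and of a centering condition $\mu=0$ on a mixed moment of the limit. The second is that the error in the convergence to the limit must be $o(k^{-1/2})$ at the threshold used.

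The second restriction is severe, because in the basic examples the error decreases like a power of $\log(n/k)$. For a correlated elliptical vector with a Weibull radius it means $k=o(\log n)$, see Remark~\ref{rem:log}. Refined approximations were obtained by \cite{AFGS}, \cite{FS10} and \cite{LDT}; in general they gain a further power of the logarithm. For regularly varying vectors, \cite{KT} reduce the variance of the empirical estimator, but still need a negligible bias in order to center at the limit. The bias correction of \cite{FHM}, for the stable tail dependence function, assumes a negative second order parameter, which excludes logarithmic convergence. For univariate Weibull-type tails, \cite{DGGG} remove the leading term of a logarithmic bias. We know of no nonparametric estimator of $\Psi$ that has been shown to converge at a polynomial rate when the approximation error is logarithmic.

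The purpose of this paper is to lift both restrictions. We obtain the following results.
\begin{itemize}
\item With another normalization of the empirical distribution, the functional central limit theorem holds without moment, centering or domain of attraction conditions (Theorem~\ref{th:basic} and Corollary~\ref{co:FS}).
\item Suppose that the conditional law is a Gevrey function of an index that vanishes at infinity. Then a bias corrected estimator satisfies the same limit theorem as soon as $\sqrt k\,\Omega_n\log n\to0$, where $\Omega_n$ is the value of an explicit extremal problem (Theorem~\ref{th:main}). No estimator has a uniform error of smaller order than $\Omega_n(\log n)^{-3/2}$ (Theorem~\ref{th:lower}).
\item In a family that contains the elliptical laws with a Weibull radius, and whose limits are dense among all distributions, every $k\to\infty$ with $k\le n^\kappa$ is allowed, for some $\kappa>0$ (Theorem~\ref{th:ell}). The correction uses no parameter of the model. It amounts to plotting the empirical conditional law against the square root of the Hill estimator and extrapolating to zero.
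\end{itemize}
The last two results need more smoothness than FS assume. This cannot be avoided: we show that even an asymptotic expansion to all orders does not permit a polynomial rate if its constants grow too fast. We verify our assumption for all four models of the simulation study of FS.

Several ideas are borrowed. The correction is a form of Richardson extrapolation, and its stability under noise is governed by the trade-off that \cite{DT} analyzed for analytic functions; see also \cite{HC} for approximately analytic functions. The description of a minimax rate by an extremal problem comes from \cite{DL} and \cite{Don}. Estimating the bias from a larger part of the sample, so that the limit law is unchanged, is the principle of \cite{CGP}.

Section~\ref{sec:assump} introduces the normalization, the assumptions and the rate $\Omega_n$. The estimators, their limit theory and the lower bound are in Section~\ref{sec:estim}. Section~\ref{sec:models} deals with specific models and with a goodness-of-fit test. The longer proofs are deferred to Section~\ref{sec:proofs}.

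\section{Assumptions and preliminary results}\label{sec:assump}

We write $\|\cdot\|$ for the supremum norm and $L=\log n$. The positive constants $c$ and $C$ may change from line to line. Let $F_X$ be the distribution function of $X$ and $b=(1/(1-F_X))^\leftarrow$. We represent $X$ as $b(\e^S)$ with $S$ standard exponential. If $F_X$ is continuous, then $S=-\log(1-F_X(X))$. Otherwise the atoms are split by an independent randomization, which corresponds to breaking ties at random in the sample. Put
\[
H_s(y)=\PP(Y\le y\mid S>s).
\]

\begin{hypo}\label{h:limit}
There are functions $m$ and $a>0$ and a continuously differentiable distribution function $\Psi$ such that $H_s(m(s)+a(s)y)\to\Psi(y)$ for all $y$, as $s\to\infty$.
\end{hypo}

The limit is defined only up to location and scale, so a convention is needed. FS use moments. We use the bounded function
\[
\phi(y)=\frac{y-\ii}{y+\ii}.
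\]
If a distribution function $G$ has no atom of mass $1/2$ or more, there is a unique pair $(m,a)\in\R\times(0,\infty)$ such that
\begin{equation}\label{eq:bary}
\int\phi\Big(\frac{y-m}{a}\Big)\,G(\mathrm dy)=0 .
\end{equation}
This pair is the Cauchy maximum likelihood functional, or equivalently the conformal barycenter; see \cite{Cop}, \cite{DE} and \cite{McC}. We call $m$ and $a$ the location and the scale of $G$, and $G^\circ=G(m+a\,\cdot)$ its standard version. It is unchanged by increasing affine maps. If $G$ has a larger atom, we set $G^\circ=G$. A continuous $G$ is called standard if $\int\phi\dd G=0$. We put $\sigma_G=\int\phi^2\dd G$, and note that $|\sigma_G|<1$ when $G$ is continuous.

\begin{lem}\label{le:std}
Let $G$ be standard, let $G_1$ be a distribution function, and let $\delta=\|G_1-G\|$.
\begin{enumerate}[(i)]
\item Suppose $|\sigma_G|\le1-\epsilon$. There are $\delta_0$ and $C$, depending only on $\epsilon>0$, such that for $\delta\le\delta_0$ the location and scale of $G_1$ satisfy, with $\eta=m+\ii(a-1)$,
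\[
|\eta|\le C\delta,\qquad
\Big|\eta+\sigma_G\bar\eta-4\int\frac{G_1(y)-G(y)}{(y+\ii)^2}\dd y\Big|\le C\delta^2 .
\]
\item If $G$ has a density with $(1+|y|)G'(y)\le A$, then $\|G_1^\circ-G\|\le C\delta$, where $C$ depends only on $A$.
\end{enumerate}
\end{lem}

From now on $\Psi$ is taken standard, without loss of generality, and $\Psi_s=H_s^\circ$. By Lemma~\ref{le:std}, $\Psi_s\to\Psi$. Some results require that $\Psi_s$ have a density for large $s$, and that
\begin{equation}\label{eq:dens}
\lim_{s\to\infty}\sup_y\,(1+|y|)\,|\Psi_s'(y)-\Psi'(y)|=0,\qquad \lim_{|y|\to\infty}y\Psi'(y)=0 .
\end{equation}

Let $(X_i,Y_i,S_i)$, $1\le i\le n$, be independent copies of $(X,Y,S)$. As in FS, $X_{(n:i)}$ is the $i$-th smallest of the $X_i$ and $Y_{[n:i]}$ is its concomitant. A sequence $k=k_n$ is intermediate if $k\to\infty$ and $k/n\to0$. We set
\[
T_j=S_{(n:n-j)},\qquad s_j=\log(n/j),\qquad J_n=\{j\in\mathbb N:\ L^2\le j\le n/\log L\}.
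\]
Bernstein's inequality for binomial variables gives, for any intermediate $k$,
\begin{equation}\label{eq:T}
\max_{j\in J_n}\sqrt j\,|T_j-s_j|=O_P(\sqrt L),\qquad T_k-s_k=O_P(k^{-1/2}).
\end{equation}

To correct the bias, we regard $\Psi_s$ as a function of an index $u(s)$ that tends to zero. The index may be unknown, provided that it can be estimated.

\begin{hypo}\label{h:index}
For some $s_0\ge1$ and $c_0>0$, the function $u:[s_0,\infty)\to(0,1]$ is continuously differentiable and $c_0/s\le-u'(s)/u(s)\le1/c_0$. There are statistics $\hat u_j\in[0,1]$, computed from $X_1,\dots,X_n$, such that
\[
\max_{j\in J_n}\sqrt j\,|\hat u_j-u(T_j)|=o_P(L),\qquad \sqrt k\,\{\hat u_k-u(T_k)\}=o_P(1)
\]
for every intermediate sequence $k$.
\end{hypo}

If $u$ is known, for instance $u(s)=s^{-\alpha}$ or $u(s)=\e^{-s}$, then \eqref{eq:T} shows that one can take $\hat u_j=u(s_j\vee s_0)$. An unknown index appears in Section~\ref{sec:ell}.

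Fix $\tau>0$ and a nonincreasing sequence of positive numbers $(\lambda_A)_{A\ge2}$, such as $\lambda_A=1/A$. For an integer $A\ge2$, define the Gevrey ball
\[
\mathcal G_A=\big\{f\in C^\infty[0,1]:\ \|f^{(d)}\|\le A^{d+1}(d!)^{1+\tau}\text{ for all }d\ge0\big\}.
\]

\begin{hypo}\label{h:gevrey}
There are an integer $A\ge2$ and functions $f_y\in\mathcal G_A$, $y\in\R$, such that for all $s\ge s_0$ the law $\Psi_s$ has a density and, for all $y$,
\[
(1+|y|)\Psi_s'(y)\le A,\qquad |\Psi_s(y)-f_y(u(s))|\le A\,\e^{-\lambda_As}.
\]
\end{hypo}

Necessarily $f_y(0)=\Psi(y)$. Thus $\Psi_s-\Psi$ has an expansion in powers of $u(s)$. Its coefficients are unknown functions of $y$ and may grow like $(d!)^\tau$, so the series may diverge, as is usual with Laplace's method. Our estimators will not use $A$.

Write $\lambda=\lambda_A$ and
\[
e_n(s)=\max\{\e^{-\lambda s},\,(\e^s/n)^{1/2}\}.
\]
The second term is the sampling error at level $s$. The function $e_n$ decreases up to $s^*=L/(2\lambda+1)$ and increases afterwards. Call $f$ \emph{feasible} if $f\in\mathcal G_A$ and $|f(u(s))|\le e_n(s)$ for all $s\ge s_0$, and set
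\begin{equation}\label{eq:Omega}
\Omega_n=\sup\{|f(0)|:\ f\text{ is feasible}\}.
\end{equation}

\begin{prop}\label{pr:Omega}
One always has $\Omega_n\ge n^{-\lambda/(2\lambda+1)}$. Moreover:
\begin{enumerate}[(i)]
\item if $u(s)\asymp s^{-\alpha}$ and $\tau\le\alpha$, then $\Omega_n=O(n^{-c})$ for some $c>0$;
\item if $u(s)\asymp s^{-\alpha}$ and $\tau>\alpha$, then $\log(1/\Omega_n)\asymp(\log n)^{\alpha/\tau}$;
\item if $u(s)=\e^{-s}$, then $\Omega_n\asymp n^{-\lambda/(2\lambda+1)}$.
\end{enumerate}
\end{prop}

We shall see that the elliptical models satisfy the assumptions with $\tau=\alpha=1/2$, which is the boundary case of (i).

\section{Nonparametric estimation of $\Psi$}\label{sec:estim}

\subsection{Definitions and rate of convergence}

The uncorrected estimator is the standard version of the empirical law of the concomitants:
\[
\hat H_j(y)=\frac1j\sum_{i=1}^j\mathbf 1_{\{Y_{[n:n-i+1]}\le y\}},\qquad \hat\Psi_j=\hat H_j^\circ .
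\]
For each $y$, we fit a smooth curve to the points $(\hat u_j,\hat\Psi_j(y))$. Given an integer $B\ge2$, say that $f$ is a $B$-fit at $y$ if
\begin{equation}\label{eq:fit}
f\in\mathcal G_B\quad\text{and}\quad|\hat\Psi_j(y)-f(\hat u_j)|\le L\max\{j^{-1/2},(j/n)^{\lambda_B}\}\quad\text{for all }j\in J_n .
\end{equation}
In the spirit of the discrepancy principle of \cite{Mor}, take the smallest $B$ for which a fit exists. The fits then form a compact convex subset of $C[0,1]$, and we let $\hat f_y$ be the one of least $L^2$ norm. If there is no such $B$, put $\hat f_y=0$. Define
\begin{equation}\label{eq:est}
\Psi^*(y)=\hat f_y(0),\qquad
\tilde\Psi_k(y)=\hat\Psi_k(y)-\{\hat f_y(\hat u_k)-\hat f_y(0)\}.
\end{equation}
Both are step functions of $y$. The first is the extrapolated value, and the second is $\hat\Psi_k$ minus its estimated bias.

\begin{prop}\label{pr:fit}
Under Assumptions~\ref{h:limit}--\ref{h:gevrey}, with probability tending to one, all the $\hat f_y$ belong to $\mathcal G_A$ and
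\[
\sup_{y\in\R}\ \sup_{0\le v\le u(s^*)}|\hat f_y(v)-f_y(v)|\le C\,\Omega_n\log n .
\]
In particular, $\|\Psi^*-\Psi\|\le C\,\Omega_n\log n$. The constant and the convergence of the probability are uniform over the laws that satisfy the assumptions with given $F_X$, $u$ and $A$.
\end{prop}

\subsection{Central limit theorems}

Let $\mathcal B$ be a standard Brownian bridge. Define $Z=Z_1+\ii Z_2$ and the centered Gaussian process $M$ by
\begin{equation}\label{eq:M}
Z+\sigma_\Psi\bar Z=4\int\frac{\mathcal B(\Psi(y))}{(y+\ii)^2}\dd y,\qquad
M(y)=\mathcal B(\Psi(y))+\Psi'(y)(Z_1+yZ_2).
\end{equation}
The law of $M$ depends on $\Psi$ alone. We begin with the uncorrected estimator. Let
\[
\Delta(s)=\inf_{m\in\R,\,a>0}\|H_s(m+a\,\cdot)-\Psi\| .
\]

\begin{theo}\label{th:basic}
Let Assumption~\ref{h:limit} hold and let $k$ be intermediate.
\begin{enumerate}[(i)]
\item Suppose that, for some $\epsilon>0$,
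\begin{equation}\label{eq:nobias}
\sqrt k\sup_{|s-\log(n/k)|\le\epsilon}\Delta(s)\to0 .
\end{equation}
Then $\sqrt k(\hat\Psi_k-\Psi)$ converges weakly to $M$ for the topology of locally uniform convergence. If $y\Psi'(y)\to0$ as $|y|\to\infty$, the convergence holds in $\ell^\infty(\R)$.
\item If \eqref{eq:dens} holds, then $\sqrt k(\hat\Psi_k-\Psi_{T_k})$ converges weakly to $M$ in $\ell^\infty(\R)$.
\end{enumerate}
\end{theo}

\begin{coro}\label{co:FS}
In the model of FS, their second order condition (Assumption~3 there) and their condition $\sqrt k\,c\circ b(n/k)\to0$ imply \eqref{eq:nobias}, whatever the moment exponents $p^\dag,q^\dag$ and the value of $\mu$.
\end{coro}

\begin{rem}
FS ask only that $\Psi$ be differentiable. However, their limit process contains $\Psi'$ and is required to have one-sided limits, and a derivative with one-sided limits is continuous. Hence Theorem~\ref{th:basic}(i) covers the situations of their Theorem~10. It also covers those where $X$ or $Y$ has no moment at all.
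\end{rem}

In our main result, condition \eqref{eq:nobias} is dropped.

\begin{theo}\label{th:main}
Suppose that Assumptions~\ref{h:limit}--\ref{h:gevrey} and \eqref{eq:dens} hold. If
\begin{equation}\label{eq:k}
k\to\infty\qquad\text{and}\qquad\sqrt k\,\Omega_n\log n\to0,
\end{equation}
then $\sqrt k(\tilde\Psi_k-\Psi)$ converges weakly to $M$ in $\ell^\infty(\R)$.
\end{theo}

Given the preceding results the proof is short, and we include it here.

\begin{proof}
By Proposition~\ref{pr:Omega}, $k=o(n^{2\lambda/(2\lambda+1)})$. Hence $k$ is intermediate, $\PP(T_k\ge s^*)\to1$ and $\sqrt k\,\e^{-\lambda T_k}=o_P(1)$. With $v=u(T_k)$, we have
\begin{align*}
\tilde\Psi_k(y)-\Psi(y)={}&\{\hat\Psi_k(y)-\Psi_{T_k}(y)\}+\{\Psi_{T_k}(y)-f_y(v)\}+\{\hat f_y(v)-\hat f_y(\hat u_k)\}\\
&+\{f_y(v)-\hat f_y(v)\}+\{\hat f_y(0)-f_y(0)\}.
\end{align*}
Theorem~\ref{th:basic}(ii) applies to the first term. With probability tending to one, the following bounds hold for all $y$. The second term is at most $A\e^{-\lambda T_k}$ in absolute value. By Proposition~\ref{pr:fit}, the third is at most $A^2|\hat u_k-v|$, and the last two are at most $C\Omega_nL$. All these bounds are $o_P(k^{-1/2})$.
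\end{proof}

\begin{rem}
As a point estimator, $\Psi^*$ is more accurate than $\tilde\Psi_k$ and needs no choice of $k$. The role of $\tilde\Psi_k$ is to provide a known centered limit for tests and confidence bands. For the largest $k$ allowed, this costs a logarithmic factor with respect to $\Omega_n$.
\end{rem}

\subsection{Optimality}

Fix a continuous $F_X$, an index $u$ as in Assumption~\ref{h:index}, and $A\ge2$. Let $\mathcal P$ be the set of laws of $(X,Y)$ with first marginal $F_X$ that satisfy Assumptions~\ref{h:limit} and~\ref{h:gevrey} and condition \eqref{eq:dens}.

\begin{theo}\label{th:lower}
There is $c>0$ such that, for all large $n$ and every estimator $\check\Psi$,
\[
\sup_{P\in\mathcal P}P^{\otimes n}\big(\|\check\Psi-\Psi\|\ge c\,\Omega_n(\log n)^{-3/2}\big)\ge1/4 .
\]
\end{theo}

Thus the central limit theorem holds for $k=o(\Omega_n^{-2}L^{-2})$, whereas no estimator is uniformly $\sqrt k$-consistent on $\mathcal P$ if $k\,\Omega_n^2L^{-3}\to\infty$. This remains true when $F_X$ is known. By Proposition~\ref{pr:Omega}, for $u(s)\asymp s^{-\alpha}$ a polynomial rate is attainable on $\mathcal P$ if and only if $\tau\le\alpha$.

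\section{Two classes of models}\label{sec:models}

\subsection{Case of elliptical and related laws}\label{sec:ell}

\begin{hypo}\label{h:ell}
For some $x_0>0$, the pair $(X,Y/X)$ has on $(x_0,\infty)\times\R$ the density
\[
x^{p}\,h(w)\,q\big(x^{\beta/2}(w-\rho)\big)\exp\{-x^\beta g(w)\},
\]
where $\beta>0$, $p,\rho\in\R$, and the following conditions hold.
\begin{enumerate}[(i)]
\item The functions $g$ and $h$ are nonnegative, measurable, and analytic near $\rho$. The numbers $h(\rho)$, $g(\rho)$ and $g''(\rho)$ are positive.
\item For every $\delta>0$, $\inf_{|w-\rho|>\delta}g(w)>g(\rho)$. For some $D>0$, the function $(1+w^2)h(w)\e^{-Dg(w)}$ is bounded.
\item The function $q$ is entire, not identically zero, nonnegative on $\R$, and satisfies $|q(z)|\le C\exp\{C(\operatorname{Im}z)^2\}$.
\end{enumerate}
\end{hypo}

For example, let $|\rho|<1$ and
\[
(X,Y)=R\,\big(\cos\Theta,\ \rho\cos\Theta+\sqrt{1-\rho^2}\,\sin\Theta\big),\qquad\PP(R>r)=\e^{-cr^\beta}.
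\]
Suppose that $\Theta$ is independent of $R$ and has a bounded density on $(-\pi,\pi]$ that is analytic and positive near $0$. Then Assumption~\ref{h:ell} holds with $q=1$ and $g(w)=c\{1+(w-\rho)^2/(1-\rho^2)\}^{\beta/2}$. This includes the Gaussian law, all elliptical laws with a Weibull radius, and the models (a), (b) and (c) in Section~5.2 of FS.

As an index we take the square root of the Hill functional:
\begin{equation}\label{eq:hill}
u(s)^2=\mathbb E\Big[\log\frac{X}{b(\e^s)}\Bigm|S>s\Big],\qquad
\hat u_j^2=1\wedge\frac1j\sum_{i=1}^j\log\frac{X_{(n:n-i+1)}}{X_{(n:n-j)}},
\end{equation}
with $\hat u_j=1$ if $X_{(n:n-j)}\le0$. We choose $\tau=1/2$ and $\lambda_A=1/A$. The estimators \eqref{eq:est} then involve none of $\beta,p,\rho,g,h,q$.

\begin{theo}\label{th:ell}
Under Assumption~\ref{h:ell} and with these choices, Assumptions~\ref{h:limit}--\ref{h:gevrey} and \eqref{eq:dens} hold, and $u(s)\asymp s^{-1/2}$. The limit $\Psi$ is the standard version of the law with density proportional to $q(z)\e^{-g''(\rho)z^2/2}$. Consequently there is $\kappa>0$, depending on the law of $(X,Y)$, such that
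\[
\|\Psi^*-\Psi\|=o_P(n^{-\kappa/2}),
\]
and $\sqrt k(\tilde\Psi_k-\Psi)$ converges weakly to $M$ in $\ell^\infty(\R)$ whenever $k\to\infty$ and $k\le n^\kappa$.
\end{theo}

A suitable $q$ produces any finite mixture of Gaussian laws with variances below $1/g''(\rho)$. Up to location and scale, the possible limits are therefore dense among all distributions.

\begin{rem}\label{rem:log}
Let us compare with FS when $q=1$ and $\rho\ne0$. The joint limit is a product measure, so their second order function dominates, up to a constant, the total variation distance from the law of $(X,Y)$ given $S>s$ to the set of product measures. In formula \eqref{eq:K} below, where $v\sim s^{-1/2}$, the logarithm of the conditional density has exactly one mixed term of order $v$, namely $2\rho\beta^{-1}g_0(0)\,v\,\xi z$. Hence the cross ratio of the probabilities of four suitable rectangles differs from one by a quantity of exact order $v$, and the distance is at least $cs^{-1/2}$. Their Theorem~10 thus requires $k=o(\log n)$.

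Their Theorem~14 replaces $Y$ by $Y-\rho X$, which removes the dependence altogether in the Gaussian case. For $\beta\ne2$, a mixed term proportional to $(\beta-2)v^2\xi z^2$ remains, and that theorem requires $k=o(\log^2n)$.
\end{rem}

\begin{rem}
We have not computed $\kappa$, and the value given by the proof is small, so the result makes no claim about moderate samples. The lower bound of Theorem~\ref{th:lower} concerns the class $\mathcal P$, not the subfamily defined by Assumption~\ref{h:ell}.
\end{rem}

\subsubsection*{Kolmogorov--Smirnov test}

To test that the limit has the type of a given law $G$, for instance the Gaussian one, use the statistic $\sqrt k\,\|\tilde\Psi_k-G^\circ\|$. Under the null hypothesis it converges in law to $\|M\|$, whose distribution is determined by $G$. Under a fixed alternative it is of order $\sqrt k$. The choice $k=\lfloor n^{1/\log\log n}\rfloor$ is valid for every law that satisfies Assumption~\ref{h:ell}, and it exceeds every power of $\log n$.

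\subsection{Case of an analytic copula}

The remaining model simulated by FS has Frank's copula and Fr\'echet margins. Its second order function is of order $k/n$, so their bias condition reads $k=o(n^{2/3})$. With $\lambda$ large, the next result allows $k=n^{1-\epsilon}$ for any $\epsilon>0$.

\begin{prop}\label{pr:frank}
Suppose that $F_X$ is continuous and that the copula of $(X,Y)$ has a density that is analytic on a neighborhood of $[0,1]^2$. Suppose that the distribution function $G$ of $Y$ satisfies $(1+|y|)^d|G^{(d)}(y)|\le C^{d+1}(d!)^{1+\tau}$ for all $d$ and $y$, and that $yG'(y)\to0$ as $|y|\to\infty$. The Fr\'echet law $G(y)=\exp(-y^{-1/\tau})$ is an example. Take $u(s)=\e^{-s}$, $\hat u_j=j/n$, and any constant $\lambda_A=\lambda$. Then the conclusion of Theorem~\ref{th:main} holds whenever $k\to\infty$ and $k=o(n^{2\lambda/(2\lambda+1)}/\log^2n)$.
\end{prop}

\section{Proofs}\label{sec:proofs}

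We shall use the flat function $\omega_a(x)=\exp(-ax^{-1/\tau})\mathbf 1_{\{x>0\}}$, where $a>0$. For $x>0$ and a small $\delta=\delta(\tau)$, one has $\operatorname{Re}z^{-1/\tau}\ge x^{-1/\tau}/2$ on the disc $|z-x|\le\delta x$. Cauchy's estimate and the inequality $w^d\e^{-w}\le d!$ give
\begin{equation}\label{eq:flat}
|\omega_a^{(d)}(x)|\le d!\,(\delta x)^{-d}\exp(-ax^{-1/\tau}/2)\le(C_\tau a^{-\tau})^d(d!)^{1+\tau}.
\end{equation}
We also use the classical fact that, given $T_j=s$, the $j$ observations with $S_i>s$ form an independent sample from the conditional law given $S>s$.

\begin{proof}[Proof of Lemma~\ref{le:std}]
Let $\Lambda_G(\eta)$ be the left side of \eqref{eq:bary}. Its integrand is $(y-\ii-\eta)/(y+\ii-\bar\eta)$, whose differential at $\eta=0$ is $(1-\phi)(\phi\bar\eta-\eta)/(2\ii)$. For $|\eta|\le1/2$, its second derivatives in $\eta$ are uniformly bounded, and its first derivatives have uniformly bounded variation in $y$. Since $\phi'(y)=2\ii/(y+\ii)^2$, Taylor's formula and an integration by parts give
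\begin{equation}\label{eq:Lambda}
\Lambda_{G_1}(\eta)=\frac\ii2(\eta+\sigma_G\bar\eta)-2\ii\int\frac{G_1(y)-G(y)}{(y+\ii)^2}\dd y+O(|\eta|^2+\delta|\eta|).
\end{equation}
The real linear map $\eta\mapsto\eta+\sigma_G\bar\eta$ has an inverse of norm at most $1/\epsilon$. By Brouwer's theorem, $\Lambda_{G_1}$ has a zero with $|\eta|\le C\delta$ when $\delta$ is small. The atoms of $G_1$ have mass at most $2\delta<1/2$, so this is its only zero. Part (i) follows from \eqref{eq:Lambda}.

For (ii), the real part of $\int\phi\dd G=0$ reads $\int(1+y^2)^{-1}\dd G=1/2$, so $G$ gives mass at least $3/8$ to $[-2,2]$. On this interval $\arg\phi$ has derivative at least $2/5$. Hence, uniformly in $\theta$, the part of the interval where $|\phi^2-\e^{\ii\theta}|\le r$ has mass $O(Ar)$. It follows that
\[
1-|\sigma_G|=\min_\theta\frac12\int|\phi^2-\e^{\ii\theta}|^2\dd G\ge c(A)>0 .
\]
For small $\delta$, part (i) now gives $\|G_1^\circ-G\|\le\delta+\|G(m+a\,\cdot)-G\|\le\delta+CA|\eta|\le C\delta$. For larger $\delta$ the bound is trivial.
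\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:Omega}]
The constant $e_n(s^*)=n^{-\lambda/(2\lambda+1)}$ is feasible, which gives the first claim.

Put $v=u(s^*)$ and, for large $n$, define $s'<s^*$ by $u(s')=4v$. Let $f$ be feasible, and let $P$ be its Taylor polynomial of degree $d-1$ at zero. On $[v,4v]$ we have $|P|\le\e^{-\lambda s'}+A(4Avd^\tau)^d$. The Chebyshev polynomial of degree $d-1$ is at most $3^d$ at the point $5/3$. By its extremal property, $|f(0)|=|P(0)|\le3^d\max_{[v,4v]}|P|$. Therefore
\begin{equation}\label{eq:cheb}
\Omega_n\le3^d\e^{-\lambda s'}+A(12Avd^\tau)^d\qquad\text{for all }d\ge1 .
\end{equation}
If $u(s)=\e^{-s}$, take $d=\lceil\lambda\rceil$ to get (iii). If $u(s)\asymp s^{-\alpha}$, then $v\asymp L^{-\alpha}$ and $s'\asymp L$. Take $d=\lfloor\epsilon L^{\min(1,\alpha/\tau)}\rfloor$ with $\epsilon$ small. Then \eqref{eq:cheb} gives $\Omega_n\le(1+A)\e^{-d}$, which proves (i) and half of (ii).

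For the other half, let $f(x)=\omega_a(u(L)-x)$. By \eqref{eq:flat}, $f\in\mathcal G_A$ if $a$ is a large constant. Also $f(u(s))=0$ for $s\le L$, and $f\le1\le e_n(s)$ for $s\ge L$. So $f$ is feasible, and $f(0)\ge\exp(-CL^{\alpha/\tau})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:fit}]
We first show that, for large $n$, every feasible $f$ satisfies
\begin{equation}\label{eq:contract}
|f(v)|\le\Omega_n\qquad\text{for }0\le v\le u^*:=u(s^*).
\end{equation}
Set $f_1(x)=f(u^*+(1-v/u^*)(x-u^*))$. The inner map sends $[0,1]$ into itself and has slope in $[0,1]$, so $f_1\in\mathcal G_A$. It sends $u(s)$ to $u(s')$ with $s'$ between $s$ and $s^*$, and then $e_n(s')\le e_n(s)$. Thus $f_1$ is feasible, and $f_1(0)=f(v)$ gives \eqref{eq:contract}.

By the Dvoretzky--Kiefer--Wolfowitz inequality, applied conditionally on $T_j$, the bounds $\|\hat H_j-H_{T_j}\|\le\sqrt{L/j}$ hold for all $j\in J_n$ with probability at least $1-2/n$. By Lemma~\ref{le:std}(ii), \eqref{eq:T} and Assumption~\ref{h:index}, there is then a sequence $\epsilon_n\to0$ such that, with probability tending to one,
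\[
\|\hat\Psi_j-\Psi_{T_j}\|+|T_j-s_j|+|\hat u_j-u(T_j)|\le\epsilon_nLj^{-1/2}\qquad\text{for all }j\in J_n .
\]
This is uniform in the stated sense, because the laws of the last two terms depend only on $F_X$. We work on this event, with $n$ large.

Since $f_y$ is $A^2$-Lipschitz, Assumption~\ref{h:gevrey} gives
\[
|\hat\Psi_j(y)-f_y(\hat u_j)|\le(1+A^2)\epsilon_nLj^{-1/2}+C(j/n)^\lambda\le Le_n(s_j).
\]
So $f_y$ is an $A$-fit, and the selected $B$ is at most $A$. The conditions \eqref{eq:fit} become weaker as $B$ grows, hence $\hat f_y$ is also an $A$-fit. The difference $D=\hat f_y-f_y$ therefore lies in $2\mathcal G_A$ and satisfies $|D(\hat u_j)|\le2Le_n(s_j)$ for $j\in J_n$.

Let $1+\log\log L\le s\le L-2\log L-1$ and $j=\lfloor n\e^{-s}\rfloor$. Then $j\in J_n$ and $|s-s_j|\le1/j$. Since $u$ is Lipschitz, $|u(s)-\hat u_j|\le CLj^{-1/2}$, and so
\[
|D(u(s))|\le CLe_n(s).
\]
The same bound holds for all other $s\ge s_0$, because there $e_n(s)\ge c/L$, while $|D|\le2A$. Hence $D/(CL)$ is feasible, and \eqref{eq:contract} concludes the proof.
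\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:basic}]
By \eqref{eq:T}, it suffices to argue conditionally on $T_k=s$, along an arbitrary sequence $s=s(n)$ with $|s-s_k|\le\epsilon$; in case (ii), take $\epsilon=1$. In case (i), put $G=\Psi$ and choose an affine version $G_n$ of $H_s$ with $\|G_n-G\|=o(k^{-1/2})$. In case (ii), put $G=G_n=\Psi_s$. Let $\hat G_n$ be the image of $\hat H_k$ under the same affine map, so that $\hat\Psi_k=\hat G_n^\circ$.

The process $\sqrt k(\hat G_n-G_n)$ is distributed as a uniform empirical process composed with $G_n$, and $\|G_n-\Psi\|\to0$. Hence $\sqrt k(\hat G_n-G)$ converges weakly to $\mathcal B\circ\Psi$ in $\ell^\infty(\R)$. Let $(\hat m,\hat a)$ be the location and scale of $\hat G_n$. Since $\sigma_G\to\sigma_\Psi$, Lemma~\ref{le:std}(i) shows that $\sqrt k(\hat m,\hat a-1)$ converges jointly to $(Z_1,Z_2)$. With $r(y)=\hat m+(\hat a-1)y$, we have
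\[
\sqrt k\{\hat\Psi_k(y)-G(y)\}=\sqrt k(\hat G_n-G)(y+r(y))+\sqrt k\,r(y)\int_0^1G'(y+tr(y))\dd t .
\]
The first term converges to $\mathcal B\circ\Psi$ in $\ell^\infty(\R)$, because this process is continuous on $[-\infty,\infty]$. The second converges locally uniformly to $\Psi'(y)(Z_1+yZ_2)$, by the continuity of $\Psi'$ and, in case (ii), by \eqref{eq:dens}. If $y\Psi'(y)\to0$, it is also uniformly small for large $|y|$, so the convergence holds in $\ell^\infty(\R)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:FS}]
We use the notation of FS. The measure $\nu_t$ is $t$ times the law of the pair normalized at the threshold $b(t)$, and $\nu$ is its limit. The function $\bar P(x)=\nu((x,\infty)\times\R)$ is a generalized Pareto tail with $\bar P(0)=1$. Let $t=n/k$. Their second order condition, applied to indicators, gives $|\nu_t(E)-\nu(E)|=o(k^{-1/2})$ uniformly over Borel sets $E\subset(-\epsilon_0,\infty)\times\R$, for some $\epsilon_0>0$.

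For $|s-\log t|\le\epsilon$ with $\epsilon$ small, define $x>-\epsilon_0$ by $\bar P(x)=t\e^{-s}$. The event $\{S>s\}$ and the event that the normalized $X$ exceeds $x$ are nested, and their probabilities differ by $o(k^{-1/2}/t)$. So an affine version of $H_s$ is within $o(k^{-1/2})$ of the law $\nu((x,\infty)\times\cdot\,)/\bar P(x)$, uniformly in $s$. This law has the type of $\Psi$. Indeed, the affine map that takes the normalization of $Y$ at $b(t)$ to that at $b(t/\bar P(x))$ has an invertible limit as $t\to\infty$, by \citet[Proposition~1]{HR}, restated as Lemma~1 in FS. This proves \eqref{eq:nobias}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take a feasible $f$ with $|f(0)|\ge\Omega_n/2$. We first smooth it in order to control its derivative. Let $1-\delta=\exp\{-c_0/(L+1)\}$ and
\[
\bar f(v)=\frac1\delta\int_{1-\delta}^1f(rv)\dd r .
\]
Then $\bar f\in\mathcal G_A$ and $\bar f(0)=f(0)$. An integration by parts gives
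\[
v\bar f'(v)=\delta^{-1}\{f(v)-(1-\delta)f((1-\delta)v)\}-\bar f(v).
\]
If $s_0\le s\le L$ and $1-\delta\le r\le1$, then Assumption~\ref{h:index} shows that $ru(s)=u(s')$ for some $s'\in[s,s+1]$. Since $u'/u$ is bounded, we obtain
\begin{equation}\label{eq:smooth}
|\bar f(u(s))|\le Ce_n(s),\qquad|(\bar f\circ u)'(s)|\le CLe_n(s)\qquad(s_0\le s\le L).
\end{equation}
For $s>L$, both quantities are at most $C$.

Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a small $\epsilon>0$, put
\[
\theta(s)=\epsilon L^{-3/2}\chi(s-s^*)\,\bar f(u(s)),
\]
with $\theta=0$ on $[0,s^*]$. By \eqref{eq:smooth}, $|\theta-\theta'|$ is at most $C\epsilon L^{-1/2}\e^{(s-L)/2}$ on $[s^*,L]$, and it is at most $C\epsilon L^{-3/2}$ beyond $L$.

Let $G$ be the standard Cauchy distribution function, so that $\phi=\exp(2\pi\ii G)$. Under $P_0$, let $Y$ have law $G$ and be independent of $X$. Under $P_1$, let $Y$ have, given $S=s$, the density
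\[
\big[1+\{\theta(s)-\theta'(s)\}\cos(4\pi G(y))\big]\,G'(y).
\]
Since $\e^s\int_s^\infty(\theta-\theta')(r)\e^{-r}\dd r=\theta(s)$, under $P_1$ we have
\[
H_s=G+\theta(s)V,\qquad V=\sin(4\pi G)/(4\pi).
\]
This law is standard by the orthogonality of trigonometric functions, so $\Psi_s=H_s$. Assumption~\ref{h:limit}, condition \eqref{eq:dens} and the bound $(1+|y|)\Psi_s'\le2$ are immediate. For large $n$, the function $f_y=G(y)+\epsilon L^{-3/2}V(y)\bar f$ belongs to $\mathcal G_A$. The difference $\Psi_s(y)-f_y(u(s))$ vanishes for $s\ge s^*+1$. For $s\le s^*+1$ it is at most $CL^{-3/2}\e^{-\lambda s}$ in absolute value, by \eqref{eq:smooth}. Thus $P_0$ and $P_1$ belong to $\mathcal P$.

The two limits are at distance at least $\epsilon L^{-3/2}\Omega_n/(8\pi)$. The chi-square divergence of $P_1$ from $P_0$ is at most
\[
\int_0^\infty(\theta-\theta')^2\e^{-s}\dd s\le C\epsilon^2/n .
\]
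For small $\epsilon$, the total variation distance between $P_0^{\otimes n}$ and $P_1^{\otimes n}$ is therefore at most $1/2$. Le Cam's two point argument gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ell}]
The last assertions follow from the first ones, by Propositions~\ref{pr:Omega}(i) and~\ref{pr:fit} and Theorem~\ref{th:main}. Multiplying $(X,Y)$ by a positive constant changes neither $\Psi_s$ nor \eqref{eq:hill}, so we may assume $g(\rho)=1$. Write $g(\rho+w)=1+w^2g_0(w)$, with $g_0(0)=g''(\rho)/2>0$. For large $s$, put $t=b(\e^s)$ and $v=t^{-\beta/2}$. Given $X>t$, the pair
\[
(\xi,z)=\Big(X^\beta-t^\beta,\ \frac{Y-\rho t}{tv}\Big)
\]
has a density on $(0,\infty)\times\R$ proportional to
\begin{equation}\label{eq:K}
K(v,\xi,z)=r^{p-\beta}\,h(\rho+v\zeta)\,q(r^{\beta/2}\zeta)\exp\{-\xi-r^\beta\zeta^2g_0(v\zeta)\},
\end{equation}
where $r$ and $\zeta$ are defined by
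\[
r=(1+v^2\xi)^{1/\beta},\qquad z=r\zeta+\rho(r-1)/v .
\]
Indeed, $X=tr$ and $Y/X=\rho+v\zeta$. The same change of variables gives
\begin{equation}\label{eq:mass}
\e^{-s}=\beta^{-1}t^{p+1-\beta}\,v\,\e^{-1/v^2}\iint K\dd\xi\dd z .
\end{equation}

\medskip\noindent\emph{Step 1: bounds for real $v$.}
For small $v>0$,
\begin{equation}\label{eq:real}
K\le C\e^{-\xi/2}\big\{\e^{-c\zeta^2}+\e^{-c/v^2}(1+\zeta^2)^{-1}\big\}.
\end{equation}
To see this, note that $1\le r\le(1+\xi)^{1/\beta}$ and that $q$ is bounded on $\R$. If $w=\rho+v\zeta$ lies in a small fixed neighborhood of $\rho$, then $h(w)\le C$ and $g_0(v\zeta)\ge c$, which gives the first term. Otherwise,
\[
r^\beta\zeta^2g_0(v\zeta)\ge\{g(w)-1\}/v^2\ge D\{g(w)-1\}+c/v^2,
\]
and $h(w)\e^{-Dg(w)}\le Cv^{-2}(1+\zeta^2)^{-1}$. This gives the second term.

Since $1+|z|\le C(1+\xi)^C(1+|\zeta|)$, it follows that $K\le C\e^{-\xi/4}(1+z^2)^{-1}$. As $v\to0$, $K$ converges locally uniformly to $K(0,\xi,z)=h(\rho)q(z)\e^{-\xi-g_0(0)z^2}$. Hence the conditional density of $z$ converges, uniformly with the weight $1+|z|$, to a density proportional to $q(z)\e^{-g_0(0)z^2}$. By Lemma~\ref{le:std}, the location and scale of $z$ converge to those of this limit, say $(m_0,a_0)$. This proves Assumption~\ref{h:limit}, condition \eqref{eq:dens} and the density bound of Assumption~\ref{h:gevrey}. By \eqref{eq:mass}, $s\sim v^{-2}$.

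Let $Q_N=[0,N^2]\times[-N,N]$ for $N\ge1$, and let $\delta$ be a small constant. If $0<v\le\delta/N$, $\xi\le N^2$ and $|z|>N$, then $|\zeta|\ge N/2$. So \eqref{eq:real} yields
\begin{equation}\label{eq:tail}
\iint_{Q_N^c}(1+\xi)K\dd\xi\dd z\le C\e^{-cN^2}\qquad(0\le v\le\delta/N).
\end{equation}

\medskip\noindent\emph{Step 2: the index.}
The density of $X^\beta$ at a large $x$ is $\beta^{-1}x^{p'}\e^{-x}I(x^{-1/2})$, where $p'=(p+1)/\beta-3/2$ and $I(v)=\int K(v,0,z)\dd z$. It is continuous, by dominated convergence in the variable $w$. Taylor's formula in $v$ on the set where $|vz|$ is small, and \eqref{eq:real} elsewhere, give $I(v)=I_0+I_1v+I_2v^2+O(v^3)$ with $I_0>0$. The ratio of the densities of $X^\beta$ at $v^{-2}+\xi$ and at $v^{-2}$ is therefore
\[
\e^{-\xi}\{1+p'v^2\xi+O(v^3(1+\xi)^C)\}.
\]
Let $\ell(s)=\log b(\e^s)$ and $\gamma=u^2$. Integrating this ratio against $1$ and against $\log(1+v^2\xi)$, we get
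\[
\beta\ell'(s)=v^2+p'v^4+O(v^5),\qquad\beta\gamma(s)=v^2+(p'-1)v^4+O(v^5).
\]
Since $\gamma(s)=\e^s\int_s^\infty\ell'(x)\e^{-x}\dd x$, we have $\gamma'=\gamma-\ell'\sim-v^4/\beta$. Thus $u(s)\sim(\beta s)^{-1/2}$ and $-u'/u\sim1/(2s)$.

Given $T_j=s$ with $s$ large, the Hill estimator divided by $\gamma(s)$ is an average of $j$ independent nonnegative variables with mean one. Each is at most $C$ times a standard exponential variable, because $\ell'\le C/s$ on $[s,\infty)$. By Bernstein's inequality, the relative error is $O_P(\sqrt{L/j})$ uniformly over $j\in J_n$. By Chebyshev's inequality, it is $O_P(k^{-1/2})$ for $j=k$. As $u\to0$, Assumption~\ref{h:index} follows.

\medskip\noindent\emph{Step 3: holomorphic approximations.}
We show that there are constants $\epsilon,c,C,N_0$ with the following property. For all $N\ge N_0$ and $y\in\R$, there is a function $F_{N,y}$, holomorphic and bounded by $C$ on the disc of radius $4\epsilon/N$ about zero and real on the real axis, such that
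\begin{equation}\label{eq:approx}
|\Psi_s(y)-F_{N,y}(u(s))|\le C\e^{-cN^2}\qquad\text{whenever }u(s)<4\epsilon/N .
\end{equation}

Let $\xi\in[0,N^2]$, and let $v$ and $z$ be complex with
\begin{equation}\label{eq:domain}
|v|<\delta/N,\qquad|\operatorname{Re}z|\le N,\qquad|\operatorname{Im}z|\le\delta(1+|\operatorname{Re}z|).
\end{equation}
Then $r=1+O(\delta^2)$ and $(r-1)/v=O(\delta\sqrt\xi)$. Hence $\zeta=\operatorname{Re}z+O(\delta(1+|z|+\sqrt\xi))$ and $v\zeta=O(\delta)$. It follows that
\[
\operatorname{Re}\{r^\beta\zeta^2g_0(v\zeta)\}\ge g_0(0)|z|^2-C\delta(1+|z|^2+\xi),\qquad
\{\operatorname{Im}(r^{\beta/2}\zeta)\}^2\le C\delta^2(1+|z|^2+\xi).
\]
We now fix $\delta$ so small that $K$ is holomorphic in $(v,z)$ on \eqref{eq:domain} and
\begin{equation}\label{eq:complex}
|K|\le C\exp(-\xi/2-c|z|^2),
\end{equation}
with constants independent of $N$.

For a function $\varphi$ of real $(\xi,z)$, put $E_{N,v}\varphi=\iint_{Q_N}\varphi K/\iint_{Q_N}K$. Let $E_\infty$ denote expectation under the limit law of $(\xi,z)$. If $|\varphi|\le1+\xi$, the numerator and the denominator are holomorphic and uniformly bounded for $|v|<\delta/N$, by \eqref{eq:complex}. Restrict $v$ to $|v|<\epsilon_1/N$. By the Schwarz lemma, both are then within $O(\epsilon_1)$ of their values at $v=0$. For $\epsilon_1$ small and $N_0$ large, the denominator is thus bounded away from zero, and by \eqref{eq:tail},
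\begin{equation}\label{eq:close}
\sup_{|\varphi|\le1+\xi}|E_{N,v}\varphi-E_\infty\varphi|\le C\epsilon_2,\qquad\epsilon_2=\epsilon_1+\e^{-cN_0^2}.
\end{equation}
In the rest of this step, $\epsilon_2$ is taken sufficiently small.

We first extend the location and scale to complex $v$. Write the real and imaginary parts of $\phi$ as the rational vector function $\boldsymbol\phi(x)=(x^2-1,-2x)/(x^2+1)$. For $(m,a)$ in a small complex ball about $(m_0,a_0)$, the function $\boldsymbol\phi((z-m)/a)$ is holomorphic in $(m,a)$ and bounded, uniformly in real $z$. The map $E_\infty\boldsymbol\phi((z-m)/a)$ vanishes at $(m_0,a_0)$, and its Jacobian $\mathcal J$ there is invertible by \eqref{eq:Lambda}. By \eqref{eq:close} and Cauchy's estimates,
\[
(m,a)\mapsto(m,a)-\mathcal J^{-1}E_{N,v}\,\boldsymbol\phi((z-m)/a)
\]
is a contraction of a smaller fixed ball, uniformly in $N$ and $v$. Its fixed point $(m_N(v),a_N(v))$ is within $C\epsilon_2$ of $(m_0,a_0)$. Being the uniform limit of the iterates started at $(m_0,a_0)$, it is holomorphic in $v$, and real for real $v$. For $v>0$ it consists of the location and scale of $z$ under the conditional law truncated to $Q_N$.

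If $|y|\le N/(2a_0)$, the point $z_y=m_N(v)+a_N(v)y$ satisfies the conditions on $z$ in \eqref{eq:domain}. Define
\[
G_{N,y}(v)=\int_0^{N^2}\!\!\int_{-N}^{z_y}K(v,\xi,z)\dd z\dd\xi\Big/\iint_{Q_N}K,
\]
where the inner path runs along the real axis to $\operatorname{Re}z_y$ and then vertically. This function is holomorphic for $|v|<\epsilon_1/N$, and it is bounded by \eqref{eq:complex}. For $v>0$, it is the value at $y$ of the standard version of the truncated law. Therefore \eqref{eq:tail} and Lemma~\ref{le:std}(ii) give
\begin{equation}\label{eq:G}
|\Psi_s(y)-G_{N,y}(v)|\le C\e^{-cN^2}\qquad(0<v<\epsilon_1/N).
\end{equation}
If $|y|>N/(2a_0)$, put $G_{N,y}=\mathbf 1_{\{y>0\}}$. Then \eqref{eq:G} follows from \eqref{eq:tail} with $N/4$ in place of $N$.

It remains to pass from $v$ to $u$. Define
\[
U_N(v)=v\,\Big\{E_{N,v}\,\frac{\log(1+v^2\xi)}{\beta v^2}\Big\}^{1/2}.
\]
By \eqref{eq:close} and $E_\infty\xi=1$, this function is holomorphic for $|v|<\epsilon_1/N$ and equals $\beta^{-1/2}v\{1+O(\epsilon_2)\}$. Let $\epsilon=\epsilon_1/(32\sqrt\beta)$. By Rouch\'e's theorem, $U_N$ takes each value of modulus less than $8\epsilon/N$ exactly once in $|v|<\epsilon_1/(2N)$. So $F_{N,y}=G_{N,y}\circ U_N^{-1}$ is holomorphic and bounded on the disc of radius $8\epsilon/N$, and its derivative is $O(N)$ on the disc of radius $6\epsilon/N$. If $u(s)<4\epsilon/N$, then the corresponding $v\sim\sqrt\beta\,u(s)$ is less than $\epsilon_1/(2N)$, and \eqref{eq:tail} gives $|u(s)-U_N(v)|\le CN^{-1}\e^{-cN^2}$. Together with \eqref{eq:G}, this proves \eqref{eq:approx}.

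\medskip\noindent\emph{Step 4: gluing.}
We turn the approximations into a single Gevrey function, in the spirit of \cite{Dyn}. Let $N_i=2^iN_0$, $r_i=\epsilon/N_i$, $D_0=F_{N_0,y}$, and $D_i=F_{N_i,y}-F_{N_{i-1},y}$ for $i\ge1$. Each $D_i$ is bounded by $C$ on the disc of radius $4r_i$. For $i\ge1$, it is bounded by $C\e^{-cN_i^2}$ on the segment $(0,4r_i)$, by \eqref{eq:approx}, since every point of this segment is a value of $u$. The two constants theorem on the slit disc is invariant under scaling. It gives $|D_i|\le C\e^{-c_1N_i^2}$ on the disc of radius $3r_i$, with $c_1>0$ independent of $i$ and $y$. Increasing $C$ covers $i=0$. By Cauchy's estimates,
\begin{equation}\label{eq:Di}
|D_i^{(d)}|\le C\,d!\,r_i^{-d}\e^{-c_1N_i^2}\le C^{d+1}(d!)^{3/2}\e^{-c_1N_i^2/2}\qquad\text{on }[0,2r_i].
\end{equation}

Let $\chi_i$ equal $1$ on $[0,r_i]$ and $0$ on $[2r_i,1]$, with $\chi_i'(x)$ proportional to $\omega_a(x-r_i)\,\omega_a(2r_i-x)$; recall that $\tau=1/2$. The integral of this product is at least $(r_i/3)\exp(-18a/r_i^2)$, as one sees on the middle third of $[r_i,2r_i]$. For a small fixed $a$, this is at least $c\,\e^{-c_1N_i^2/4}$. By \eqref{eq:flat} and Leibniz's rule,
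\begin{equation}\label{eq:chi}
\|\chi_i^{(d)}\|\le C^{d+1}(d!)^{3/2}\e^{c_1N_i^2/4}.
\end{equation}
Set $f_y=\sum_{i\ge0}\chi_iD_i$. By \eqref{eq:Di}, \eqref{eq:chi} and Leibniz's rule, the series converges with all its derivatives, and $f_y\in\mathcal G_A$ for some $A$ independent of $y$.

On $(r_{i+1},r_i]$ we have $f_y=F_{N_i,y}+\chi_{i+1}D_{i+1}$. If $u(s)$ lies in this interval, then $N_i^2\asymp s$, and \eqref{eq:approx} and \eqref{eq:Di} give
\[
|\Psi_s(y)-f_y(u(s))|\le C\e^{-cs}.
\]
Assumption~\ref{h:gevrey} follows, with $\lambda_A=1/A$, on increasing $A$ and $s_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:frank}]
The claim about the Fr\'echet law $G=\omega_1$ follows from \eqref{eq:flat}, using its first bound for $y\ge1$ and its second for $y\le1$. Let $\pi$ be the copula density, and put
\[
\Gamma(v,w)=\int_0^1\!\!\int_0^w\pi(1-vr,x)\dd x\dd r .
\]
This function is analytic near $[0,1]^2$, and $H_s(y)=\Gamma(\e^{-s},G(y))$. Let $m(v)$ and $a(v)$ be the location and scale of $\Gamma(v,G(\cdot))$. Equation \eqref{eq:bary} is analytic in $(v,m,a)$, and its Jacobian in $(m,a)$ is invertible at the solution, by \eqref{eq:Lambda}. Hence $m$ and $a$ are analytic on $[0,1]$. We have $\Psi_s(y)=f_y(\e^{-s})$ exactly, with
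\[
f_y(v)=\Gamma\big(v,G(m(v)+a(v)y)\big).
\]
Assumption~\ref{h:limit}, condition \eqref{eq:dens} and the density bound follow by differentiating in $y$.

Write $G(m(v)+a(v)y)=G_y(w_y(v))$, where $G_y=G((1+|y|)\,\cdot)$ and $w_y=(m+ay)/(1+|y|)$. The functions $w_y$ are analytic, with bounds uniform in $y$. Since $1+|y|\le C(1+|m(v)+a(v)y|)$, we have $|G_y^{(d)}|\le C^{d+1}(d!)^{1+\tau}$ on the range of $w_y$. Gevrey bounds are preserved under composition, by Fa\`a di Bruno's formula. So $f_y\in\mathcal G_A$ for some $A$ independent of $y$. Theorem~\ref{th:main} and Proposition~\ref{pr:Omega}(iii) complete the proof.
\end{proof}

\end{document}
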